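\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs,times}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{exam}[theorem]{Example}
\numberwithin{equation}{section}

\title{Perturbations of copulas and absolute regularity: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longla, Djongreba Ndikwa, Muia Nthiani and Takam Soh (2021) showed that absolute regularity of a copula-based Markov chain survives several perturbations of the copula. We prove their theorem by applying a minorization to one auxiliary function. No convergence theorem for Markov chains is used. The proof covers convex perturbations that leave positive weight on the original copula, and two quadratic perturbations over the whole parameter range $[0,1]$. It also applies to $\phi$-mixing. We show by an example that their statement on convex combinations of $\psi$-mixing copulas needs an extra hypothesis, and we prove it when every component has $\psi_1<\infty$.
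\end{abstract}

\section{Introduction}

A copula chosen for a time series is often adjusted afterwards to improve the fit. Inference for the model rests on mixing conditions, so one needs to know whether the adjustment preserves them. For $\sigma$-fields $\mathscr A$ and $\mathscr B$, the coefficients that concern us are (see Bradley (2007))
$$\beta(\mathscr A,\mathscr B)=\mathbb E\sup_{B}|\Pr(B|\mathscr A)-\Pr(B)|,\qquad
\phi(\mathscr A,\mathscr B)=\sup_{A,B}|\Pr(B|A)-\Pr(B)|,$$
$$\psi(\mathscr A,\mathscr B)=\sup_{A,B}\Big|\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}-1\Big|,$$
where $A\in\mathscr A$ and $B\in\mathscr B$ have positive probability.

The question was taken up by Longla et al.\ (2021). We take as their main result Theorem 2.1.2, on $\beta$-mixing for three kinds of perturbation. (All references to that paper are to its arXiv version.) The first part of that theorem is a short computation. The second is proved there by a binomial formula for commuting copulas and a limit theorem for binomial averages. The third is quoted from Theorem 4 of Longla (2015) on mixtures.

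The closest earlier argument is Lemma 3 of Longla and Peligrad (2012), on which that theorem builds. They observe that a mixture $R$ giving weight $a>0$ to a kernel $P$ satisfies $R^m\ge a^mP^m$. They then invoke the equivalence of absolute regularity with irreducibility and aperiodicity (Bradley (2007), Corollary 21.7). The difficulty lies in this equivalence, which contains the convergence theorem for chains on general state spaces. That theorem is usually proved with small sets, as in Roberts and Rosenthal (2004). More direct routes to convergence are due to Kulik and Scheutzow (2015), who use coupling, and to Forr\'e (2026), who uses Lebesgue decompositions, an overlap bound and truncation of densities.

We keep the idea of iterating a lower bound, and replace the convergence theorem by a computation of a few lines (Proposition \ref{key}). This gives the second and third parts together. The computation needs less than $R\ge aP$. For that reason it also reaches the quadratic perturbations with parameter $1$, where the original copula has weight zero and the results on mixtures do not apply.

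The paper is organized in the following way. Subsections 1.1 to 1.3 introduce the kernels, the perturbations and the coefficients, and state two tools. Section 2 states the results on $\beta$-, $\phi$- and $\psi$-mixing. Section 3 gives two counterexamples and some comments. Section 4 contains the proofs. The main theorem is proved in full in Subsections 4.1 to 4.3, and Subsection 4.1 is needed for it only when the parameter equals $1$.

\subsection{Copulas and transition kernels}

Let $\lambda$ be Lebesgue measure on $I=[0,1]$, write $\lambda(f)=\int f\,d\lambda$, and let $\mathcal F$ be the set of Borel functions $f:I\to[0,1]$. A copula $C$ is the distribution function of a pair $(X,Y)$ of variables uniform on $I$. Examples are $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$. No copula is assumed to have a density.

A kernel of $C$ is a version $P(x,dy)$ of the conditional law of $Y$ given $X=x$. We write $Pf(x)=\int f(y)P(x,dy)$. Both marginals being uniform,
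\begin{equation}\label{inv}
\lambda(Pf)=\lambda(f)\qquad\text{for every bounded Borel } f.
\end{equation}
Conversely, every Markov kernel satisfying \eqref{inv} is a kernel of a copula. The chain generated by $C$ is the stationary Markov chain $(X_n)$ with marginal $\lambda$ and transition kernel $P$ (Darsow et al.\ (1992)). Any other continuous marginal gives the same mixing coefficients.

\subsection{The perturbations}

For $\theta\in[0,1]$ and a second copula $C_1$, put
$$\tilde C_\theta=(1-\theta)C+\theta\Pi,\qquad \hat C_\theta=(1-\theta)C+\theta M,\qquad C_\theta=(1-\theta)C+\theta C_1 .$$
In Longla et al.\ (2021) the symbol $C_1$ is used for each of the two copulas
$$C_+=C+(u-C)(v-C),\qquad C_-=C\,(u+v-C),$$
where $C=C(u,v)$. We treat both. The choice $C_1=C_+$ gives the perturbation $C_{H_\theta}=C+\theta(u-C)(v-C)$ of Mesiar et al.\ (2015). The copula $C_-$ is due to Dolati and \'Ubeda-Flores (2009).

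\begin{lemma}\label{quad}
Let $P$ be a kernel of $C$, let $C_1\in\{C_+,C_-\}$ and let $\theta\in[0,1]$. Then $C_\theta$ has a kernel $R$ such that
$$\lambda(f)\,Pf\le Rf\le Pf+\lambda(f)\qquad\text{for all } f\in\mathcal F.$$
\end{lemma}

\subsection{Mixing coefficients in terms of kernels}

Let $\beta_n$, $\phi_n$ and $\psi_n$ be the coefficients between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge n)$. We indicate the chain by its copula or by its kernel. By the Markov property, the two $\sigma$-fields may be replaced by $\sigma(X_0)$ and $\sigma(X_n)$. Consider the total variation distance
$$d_n^P(x)=\sup_B|P^n(x,B)-\lambda(B)|=\sup_{f\in\mathcal F}|P^nf(x)-\lambda(f)|.$$
The first supremum can be restricted to a countable algebra generating the Borel sets, so $d_n^P\in\mathcal F$. The second is unchanged if the absolute value is dropped, since $f$ can be replaced by $1-f$. The usual formulas (Longla and Peligrad (2012), Section 2) read
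$$\beta_n(P)=\lambda(d_n^P),\qquad \phi_n(P)=\operatorname{ess\,sup}d_n^P .$$
Likewise, $\psi_n(P)$ is the least $c\le\infty$ such that $|P^n1_B-\lambda(B)|\le c\lambda(B)$ a.e.\ whenever $\lambda(B)>0$. The three sequences are nonincreasing, and $\beta_n\le\phi_n\le\psi_n$.

The chain is $\beta$-mixing, or absolutely regular, when $\beta_n\to0$, and similarly for $\phi$ and $\psi$. It is geometrically ergodic when $\beta_n\to0$ exponentially fast. Our main tool compares two chains.

\begin{proposition}\label{key}
Let $P$ and $R$ be kernels of copulas. Suppose that, for some $a>0$,
\begin{equation}\label{min}
Rf\ge a\,\lambda(f)\,Pf\qquad\text{for all } f\in\mathcal F.
\end{equation}
If $\beta_n(P)\to0$, then $\beta_n(R)\to0$.
\end{proposition}

\section{Mixing for perturbed copulas}

\subsection{On $\beta$-mixing}

The following is Theorem 2.1.2 of Longla et al.\ (2021), with the parameter ranges made explicit.

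\begin{theorem}\label{main}
Let $C$ be any copula.
\begin{enumerate}
\item For $0<\theta\le1$, $\tilde C_\theta$ generates a geometrically ergodic chain, and $\beta_n(\tilde C_\theta)=(1-\theta)^n\beta_n(C)$.
\item If $C$ generates an absolutely regular chain, so does $\hat C_\theta$ for $0\le\theta<1$.
\item If $C$ generates an absolutely regular chain, so does $C_\theta$ for $0\le\theta<1$ and any copula $C_1$. When $C_1$ is $C_+$ or $C_-$, this also holds for $\theta=1$.
\end{enumerate}
\end{theorem}

The endpoints left out of the first two parts cannot be added. Indeed, $\tilde C_0=C$ is arbitrary, $\hat C_1=M$, and $\beta_n(M)=1$ for all $n$.

\subsection{On $\phi$-mixing}

The same proof works with an essential supremum in place of an integral.

\begin{theorem}\label{phi}
Let $C$ be any copula.
\begin{enumerate}
\item For $0<\theta\le1$, $\phi_n(\tilde C_\theta)=(1-\theta)^n\phi_n(C)$.
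\item If $\phi_n(C)\to0$, then $\phi_n\to0$ exponentially fast for every perturbation in parts 2 and 3 of Theorem \ref{main}.
\end{enumerate}
\end{theorem}

For $\theta<1$, the second part is in Theorem 4 of Longla (2015). Proposition 2.1.3 and Theorem 2.2.2 of Longla et al.\ (2021) assert in addition that a nonzero limit of $\beta_n$ or $\phi_n$ passes from $C$ to $\hat C_\theta$. Example \ref{period} shows that this can fail.

\subsection{On $\psi$-mixing}

Theorem 2.3.3 of Longla et al.\ (2021) says that $\psi$-mixing is preserved by convex combinations. Example \ref{shift} shows that this is false in general. Their proof takes $\psi_1<\infty$ to be a consequence of $\psi$-mixing. With that condition added, their conclusion is correct, and it is contained in the first part below. Convex combinations under a bound on $\psi_1$ are also considered by Longla, Mous-Abou and Ngongo (2021).

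\begin{theorem}\label{psi}
The following statements hold.
\begin{enumerate}
\item A finite convex combination of copulas with positive weights generates a $\psi$-mixing chain if every component has $\psi_1<\infty$ and at least one generates a $\psi$-mixing chain.
\item If $C$ generates a $\psi$-mixing chain and $C_1\in\{C_+,C_-\}$, then $C_\theta$ generates a $\psi$-mixing chain for all $\theta\in[0,1]$.
\end{enumerate}
\end{theorem}

For the quadratic perturbations, the second part recovers the corollary that follows their Theorem 2.3.3, without its mixing assumption on $C_1$.

\section{Examples and final comments}

\begin{exam}[Nonzero limits are not preserved]\label{period}\normalfont
Let $P$ send each point to a uniform point of the opposite half of $I$, and let $C$ be its copula. Every $P^n(x,\cdot)$ is uniform on a half of $I$, so $\beta_n(C)=\phi_n(C)=1/2$. Since $Pf+P^2f=2\lambda(f)$, the kernel $R$ of $\hat C_{1/2}$ satisfies
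$$R^2f=\tfrac14(f+2Pf+P^2f)\ge\tfrac12\lambda(f),\qquad f\in\mathcal F.$$
So the copula of $R^2$ is the average of $\Pi$ and another copula. Part 1 of Theorem \ref{phi} gives $\beta_{2n}(R)\le\phi_{2n}(R)\le2^{-n}$.
\end{exam}

\begin{exam}[A mixture that loses $\psi$-mixing]\label{shift}\normalfont
Separating odd and even binary digits identifies $(I,\lambda)$ with $(I^2,\lambda\times\lambda)$ up to null sets. With a fresh uniform variable $U$ at each step, consider the transitions
$$P:(s,t)\mapsto(t,U),\qquad Q:(s,t)\mapsto(U,s).$$
Both preserve the uniform law, so they are kernels of copulas. Each forgets its starting point in two steps, so $\psi_n(P)=\psi_n(Q)=0$ for $n\ge2$.

However, a $P$-step followed by a $Q$-step restores the second coordinate. The chain with kernel $R=(P+Q)/2$ begins with $n$ such pairs of steps with probability $4^{-n}$. For $B=\{t\le\varepsilon\}$ it therefore has $\Pr(X_0\in B,X_{2n}\in B)\ge4^{-n}\varepsilon$. Thus $\psi_{2n}(R)\ge4^{-n}/\varepsilon-1$ for all $\varepsilon\in(0,1)$, and $\psi_n(R)=\infty$ for all $n$. This holds with or without the absolute value in the definition of $\psi$.
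\end{exam}

The factor $\lambda(f)$ in \eqref{min} is what admits $\theta=1$. For $C=\Pi$, the copulas $C_\pm$ have densities $1\pm(1-2u)(1-2v)$. These are not bounded away from $0$, so no bound $R\ge aP$ with $a>0$ is available.

Two further ingredients of the proofs are borrowed. The order statistics construction in Subsection 4.1 is that of Dolati and \'Ubeda-Flores (2009); see also Koles\'arov\'a et al.\ (2015). The plan of Subsection 4.2 follows Doeblin's classical argument, in which a minorization produces a decrease in total variation. Its last step, where a positive limit would force a fixed decrease, also appears in Forr\'e (2026). The saving comes from the auxiliary function \eqref{g}, which yields the decrease without densities or couplings.

\section{Proofs}

\subsection{Proof of Lemma \ref{quad}}

The kernel $P$ satisfies both bounds, so by convexity it is enough to take $\theta=1$. Let $(X,Y)$ and $(X',Y')$ be independent with distribution function $C$. Put $Y_-=\max(Y,Y')$ if $X<X'$ and $Y_-=\min(Y,Y')$ otherwise. Let $Y_+=Y+Y'-Y_-$ be the remaining value.

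The two pairs are exchangeable and $X\ne X'$ a.s. So the law of $(X,Y_-)$ is the average of the laws of $(\min(X,X'),\max(Y,Y'))$ and $(\max(X,X'),\min(Y,Y'))$. Its distribution function is
$$\tfrac12\big[v^2-(v-C)^2\big]+\tfrac12\big[u^2-(u-C)^2\big]=C_- .$$
As $(Y_-,Y_+)$ is a rearrangement of $(Y,Y')$, the distribution function of $(X,Y_+)$ is $C+\Pi-C_-=C_+$. For the same reason, every $f\in\mathcal F$ satisfies
$$f(Y)f(Y')\le f(Y_\pm)\le f(Y)+f(Y').$$
Let $R(x,\cdot)$ be the law of $Y_\pm$ when $X=x$ and $Y$ is drawn from $P(x,\cdot)$ independently of $(X',Y')$. This is a kernel of $C_\pm$, and taking expectations gives both bounds at every $x$. \hfill$\square$

\subsection{Proof of Proposition \ref{key}}

For $g\in\mathcal F$, each $R^kg$ lies in $\mathcal F$ and has integral $\lambda(g)$. Hence \eqref{min}, applied $m$ times, gives
\begin{equation}\label{iter}
R^mg\ge(a\lambda(g))^mP^mg\ge(a\lambda(g))^m\big(\lambda(g)-d_m^P\big).
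\end{equation}
Fix $n$, and write $h=d_n^R$ and $b=\lambda(h)=\beta_n(R)$. For $f\in\mathcal F$, define
\begin{equation}\label{g}
g=\tfrac12\big(h+\lambda(f)-R^nf\big).
\end{equation}
Since $|R^nf-\lambda(f)|\le h\le1$, we have $g\in\mathcal F$. By \eqref{inv}, $\lambda(g)=b/2$ for every choice of $f$. So \eqref{iter} yields
\begin{equation}\label{point}
R^{n+m}f-\lambda(f)=R^mh-2R^mg\le R^mh-(ab/2)^m\big(b-2d_m^P\big).
\end{equation}
The right side does not depend on $f$. Take the supremum over $f$ and integrate, using \eqref{inv}:
\begin{equation}\label{rec}
\beta_{n+m}(R)\le\beta_n(R)-\big(a\beta_n(R)/2\big)^m\big(\beta_n(R)-2\beta_m(P)\big).
\end{equation}
Let $L$ be the limit of the nonincreasing sequence $\beta_n(R)$. Letting $n\to\infty$ gives $(aL/2)^m(L-2\beta_m(P))\le0$. Thus $L\le2\beta_m(P)$ for every $m$, and $L=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

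Let $P$ be a kernel of $C$. Part 1 is the computation of Longla et al.\ (2021), written for kernels. The kernel $Rf=(1-\theta)Pf+\theta\lambda(f)$ of $\tilde C_\theta$ acts as $(1-\theta)P$ on functions of integral zero, and $P$ preserves that class. Applying this $n$ times to $f-\lambda(f)$ gives
\begin{equation}\label{pi}
d_n^R=(1-\theta)^nd_n^P,
\end{equation}
and we integrate.

Parts 2 and 3 follow from Proposition \ref{key}. For $\theta<1$, the perturbation has a kernel $R\ge(1-\theta)P$, so \eqref{min} holds with $a=1-\theta$. For $\theta=1$ and $C_1=C_\pm$, it holds with $a=1$ by Lemma \ref{quad}. \hfill$\square$

\subsection{Proof of Theorem \ref{phi}}

Part 1 follows from \eqref{pi}. In part 2, condition \eqref{min} holds as above. Repeat Subsection 4.2 with $b=\phi_n(R)$ and $h=\max(d_n^R,b)$. We still have $d_n^R\le h\le1$ and $\lambda(h)=b$, so \eqref{point} holds. Also $R^mh=b$ a.e., since this function is at least $b$ and has integral $b$. Taking the supremum over $f$ and then the essential supremum gives \eqref{rec} with $\phi$ in place of $\beta$. Hence $\phi_n(R)\to0$.

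The rate is obtained in the standard way. If a bounded Borel function $w$ lies a.e.\ in an interval of length $\ell$, then
\begin{equation}\label{osc}
|R^mw-\lambda(w)|\le\ell\,\phi_m(R)\quad\text{a.e.}
\end{equation}
Indeed, by \eqref{inv}, changing $w$ on a null set changes $R^mw$ only on a null set, and an affine rescaling then reduces the claim to $w\in\mathcal F$. Taking $w=R^n1_B$ gives $\phi_{n+m}(R)\le2\phi_m(R)\phi_n(R)$. Choose $m$ with $2\phi_m(R)<1$. \hfill$\square$

\subsection{Proof of Theorem \ref{psi}}

Let $R$ be the kernel of the convex combination or of $C_\theta$. Since $\phi_n\le\psi_n$, Theorem \ref{phi} gives $\phi_n(R)\to0$ in both cases. It is enough to find $k\ge1$ and $K<\infty$ such that
$$R^k1_B\le K\lambda(B)\quad\text{a.e., for every Borel set } B.$$
Then \eqref{osc}, with $w=R^k1_B$, gives $\psi_{k+m}(R)\le K\phi_m(R)\to0$.

In part 1, take $k=1$ and $K=1+\max\psi_1$, the maximum being over the components. In part 2, let $P$ be a kernel of $C$ and choose $k$ with $\psi_k(C)<\infty$. The upper bound in Lemma \ref{quad} gives $R^{j+1}f\le PR^jf+\lambda(f)$ for $f\in\mathcal F$. By induction, $R^kf\le P^kf+k\lambda(f)$. So $K=1+\psi_k(C)+k$ works. \hfill$\square$

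\end{document}
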